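# Robust Estimation and the Width of the Discriminator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Huber's $\epsilon$-contamination model, the JS-GAN estimator of a Gaussian mean attains the minimax rate $\frac pn\vee\epsilon^2$ if the output weights of its discriminator are forced to be very small. In practice this constraint is dropped, and one chooses a number of hidden units instead. We show that this number governs robustness. With free weights and any fixed width, the maximum bias is of order $\sqrt\epsilon$ rather than $\epsilon$. If the widths $1,\dots,H$ are available and the weights obey a very loose bound, the worst-case squared bias of the best width is $(4\log 2+o(1))\,\epsilon/H$, for $H$ growing almost up to $1/\epsilon$. The average of the $H$ estimators attains the same constant, and its sampling error is $p/n$ up to a logarithm for $H$ almost as large as $\sqrt{n/p}$.

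## 1 Introduction

Consider independent observations from Huber's contamination model [9],
$$X_1,\dots,X_n\sim P=(1-\epsilon)N(\theta,I_p)+\epsilon Q, \tag{1}$$
where $Q$ is arbitrary. The minimax rate for estimating $\theta$ in squared $\ell_2$ loss is $\frac pn\vee\epsilon^2$ [4]. Gao, Liu, Yao and Zhu [6] discovered that the original GAN [8], or JS-GAN, attains this rate when its discriminator has one hidden layer and the output weights have $\ell_1$ norm $O(\sqrt{p/n}+\epsilon)$. Under that constraint the number of hidden units plays no role, and one unit is enough.

The estimator that is actually trained is a different one. The authors of [6] regard the constraint as technical, and they omit it in their experiments because the estimator then handles distant outliers better. What remains to be chosen is the width, which they find to have a marked effect. This suggests a question: *how much robustness does a hidden unit buy?*

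We find that outliers can act as decoys that keep the hidden units occupied, and we compute the resulting bias. There are three main results.

1. The squared errors of the JS-GAN estimators of widths $1,\dots,H$ *sum* to at most $(4\log2+o(1))\epsilon$, apart from a nearly minimax remainder for each width (Theorem 3.1). Their average therefore has squared error about $(4\log 2)\epsilon/H$ plus that remainder.
2. A single contamination distribution gives every width $k\le H$ a squared bias of about $(4\log 2)\epsilon/H$ or more, always in the same direction (Theorem 3.2). No way of selecting or averaging these widths improves the constant.
3. With no constraint on the weights, every fixed width has maximum bias of order $\sqrt\epsilon$ (Corollary 3.1). Thus the estimator that the one-hidden-layer experiments of [6] aim to compute is not minimax optimal.

The optimality results of [6] were extended to other losses and to scatter matrices in [7, 15]. Networks whose weights have norm at most one are studied in [16]. The closest work to ours is that of Wang and Tan [13]. They prove $O(\sqrt\epsilon)$ upper bounds for the minimum Jensen–Shannon functional and for penalized spline discriminators, in the spirit of the minimum distance theory of [5]. Kaji, Manresa and Pouliot [11] obtain parametric rates in fixed dimension for sufficiently rich discriminators. Arora et al. [1] show that a small discriminator can be fooled by a flexible generator. In our setting the generator is only a location family, and it is the contamination that exhausts the discriminator. We know of no earlier bound for (1) that improves with the width, and of no earlier lower bound for JS-GAN with a sigmoid hidden layer beyond the minimax rate.

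Section 2 defines the estimators and describes the mechanism. Section 3 states the results, Section 4 discusses their scope, and Section 5 contains the proofs.

As for notation, $N_\eta=N(\eta,I_p)$, $Pf=\int f\,dP$, and $\mathbb P_n$ is the empirical distribution. The standard normal density, distribution function and upper tail are $\phi,\Phi,\bar\Phi$, and $\sigma(x)=1/(1+e^{-x})$. The constants $c,C$ are universal and may change between lines, while $C_\xi$ depends only on $\xi$.

## 2 JS-GAN with Finitely Many Hidden Units

For $B\in[2,\infty]$, let
$$\mathcal G_k=\Big\{g(x)=w_0+\sum_{l=1}^k w_l\,\sigma(u_l^Tx+b_l):\ \max_{1\le l\le k}|w_l|\le B,\ \ w_0,b_l\in\mathbb R,\ u_l\in\mathbb R^p\Big\}.$$
The discriminator is $D=\sigma(g)$. The case $B=\infty$ is the unconstrained network. A finite $B$ will enter our bounds only through $\log B$. With $\ell(x)=\log(2\sigma(x))$, the JS-GAN objective and its maximum are
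$$F(g;P,\eta)=P\ell(g)+N_\eta\,\ell(-g),\qquad V_k(P,\eta)=\sup_{g\in\mathcal G_k}F(g;P,\eta).$$
The estimator of width $k$ and its population version are arbitrary minimizers
$$\widehat\theta_k\in\operatorname*{argmin}_{\eta\in\mathbb R^p}V_k(\mathbb P_n,\eta),\qquad \theta_k\in\operatorname*{argmin}_{\eta\in\mathbb R^p}V_k(P,\eta).$$
We call $\theta_k-\theta$ the bias.

Here is an informal account of the results. The discriminator has two sources of profit. By isolating a cluster of outliers of mass $\nu$, it earns $\nu\log 2$. By spending a unit on a nearly linear function, it detects that $\eta\ne\theta$ and earns about $\|\eta-\theta\|^2/4$. It ignores the error of the generator for as long as every unit is better paid by the outliers. One therefore expects
$$\tfrac14\|\theta_k-\theta\|^2\ \lessapprox\ V_k(P,\theta)-V_{k-1}(P,\theta). \tag{2}$$
The right side telescopes in $k$, and the total profit available at $\eta=\theta$ is about $\epsilon\log2$. Studying the gain from one more unit is familiar from greedy approximation [2, 10]. Here that gain controls the error of the other player.

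## 3 Robust Mean Estimation and Width

### 3.1 An Upper Bound across Widths

**Theorem 3.1.** *Let $2\le B<\infty$, and assume that*
$$\Delta=\epsilon+\frac{Hp\log(Bn)}{n}$$
*is at most a sufficiently small universal constant. Fix $\xi\in(0,1)$. For every $\theta$ and $Q$ in (1), with probability at least $1-e^{-(p+n\epsilon^2)}$,*
$$\max_{1\le k\le H}\|\widehat\theta_k-\theta\|^2\le C\Delta \tag{3}$$
*and*
$$\frac1H\sum_{k=1}^H\|\widehat\theta_k-\theta\|^2\le(1+\xi)\frac{(4\log2)\,\epsilon}{H}+C_\xi\left(\frac{p\log(Bn)}n+\Delta^2\log\frac{HB}{\Delta}\right). \tag{4}$$
*Both bounds hold for $\theta_k$, with $\Delta=\epsilon>0$ and without the term $p\log(Bn)/n$. The population version of (3) also holds for $B=\infty$.*

By convexity, (4) also bounds the squared error of $\frac1H\sum_k\widehat\theta_k$. The bound (3) is what the usual minimum distance argument gives. In (4) it is divided by $H$. The division applies to the sampling term as well, so the $Hp$ parameters of the discriminator cost only $p\log(Bn)/n$ to first order.

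### 3.2 A Matching Lower Bound

**Theorem 3.2.** *There is a universal $c_0>0$ with the following property. Fix $\xi\in(0,1)$, let $\epsilon>0$ be sufficiently small depending only on $\xi$, and let $2\log(1/\epsilon)\le B\le\infty$. Assume either*
$$\text{(i)}\ \ \epsilon H\log^{100}(B/\epsilon)\le1\qquad\text{or}\qquad\text{(ii)}\ \ H\le c_0\log(1/\epsilon).$$
*Then for every $p\ge1$ and $\theta$ there is a $Q$ such that, for all $1\le k\le H$ and every minimizer $\theta_k$,*
$$e_1^T(\theta_k-\theta)\ \ge\ \sqrt{(1-\xi)\frac{(4\log2)\,\epsilon}{H+C_\xi}}. \tag{5}$$
*For another $Q$, the same holds for all even $k\le H$ with $8\log2$ in place of $4\log2$. If $B<\infty$, then almost surely these conclusions hold for $\widehat\theta_k$ for all large $n$.*

The exponent $100$ has not been optimized. In dimension one, $Q$ is a comb of roughly $H/2$ atoms in the Gaussian tail, together with one distant atom. Isolating a tooth of the comb takes two steep units, and the distant atom takes one. Units employed in this way reveal almost nothing about the bulk of the data. The teeth that are left over then pull the generator towards them.

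### 3.3 Consequences for the Choice of Width

Theorem 3.2 under condition (ii), together with (3), settles the dependence on $\epsilon$ for the unconstrained estimator.

**Corollary 3.1.** *Let $B=\infty$. For every fixed $H$ and all sufficiently small $\epsilon$,*
$$c\,\frac{\epsilon}{H}\le\sup_Q\|\theta_H-\theta\|^2\le C\epsilon .$$

Under condition (i), the population remainder $\epsilon^2\log(HB/\epsilon)$ in (4) is $o(\epsilon/H)$, so the two theorems meet.

**Corollary 3.2.** *Let $H\to\infty$, with $B\ge2\log(1/\epsilon)$ and condition (i) in force as $\epsilon\to0$. Uniformly in $p$, each of*
$$\sup_Q\min_{1\le k\le H}\|\theta_k-\theta\|^2,\qquad \sup_Q\Big\|\frac1H\sum_{k=1}^H\theta_k-\theta\Big\|^2,\qquad \sup_Q\frac1H\sum_{k=1}^H\|\theta_k-\theta\|^2$$
*equals $(4\log2+o(1))\,\epsilon/H$.*

Up to logarithmic factors, a width of $1/\epsilon$ is thus necessary for squared bias $\epsilon^2$, and averaging up to that width is sufficient. With finite samples, $H$ can be chosen without knowing $\epsilon$.

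**Corollary 3.3.** *Assume $2\le B\le n$, $p\log^2n\le n$ and $\frac pn+\epsilon^2\le c$. Take $H=\lfloor\sqrt{n/p}/\log n\rfloor$. With probability at least $1-e^{-(p+n\epsilon^2)}$,*
$$\Big\|\frac1H\sum_{k=1}^H\widehat\theta_k-\theta\Big\|^2\le C\Big(\frac pn\vee\epsilon^2\Big)\log n .$$

This follows from (4), since $\epsilon/H\le(\epsilon^2+p/n)\log n$ and $\Delta\le\epsilon+2\sqrt{p/n}$.

## 4 Discussions

**The role of the weight constraint.** If the output weights have a tiny $\ell_1$ norm $\kappa$, the objective is nearly linear in $g$. Outliers are then worth at most about $\kappa\epsilon$, and a shift is worth about $\kappa\|\eta-\theta\|$. The two balance at the minimax bias. With free weights the shift is worth only its square, and width has to make up the difference. The trade-off in (4) between $\epsilon/H$ and $(Hp/n)^2$ agrees qualitatively with the observation in [6] that the best width grows with $n$.

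**What remains open.** For a single prescribed width $H$, we place the maximum squared bias only between $c\epsilon/H$ and $C\epsilon$. The constant $8\log 2$ in Theorem 3.2 shows that (4) cannot hold for each width with the same constant. We do not know whether it holds with a larger one. For $B=\infty$, our results concern the population estimator only, and they do not include (4). Finally, all results are about exact solutions of the minimax problem. Gradient training may fail to find the steep discriminators used in Theorem 3.2, and we make no claim about it.

## 5 Proofs

Put
$$T(x)=\tanh(x/2),\qquad\Psi(x)=\log\cosh(x/2),\qquad\chi(x)=-\ell(-x)-T(x).$$
Then $\ell(x)=x/2-\Psi(x)=\log(1+T(x))$. The function $\ell$ is increasing, concave and 1-Lipschitz, and $\ell\le T\wedge\log2$. Also $\Psi'=T/2$, $\Psi''\le1/4$, and $T(x)^2/4\le\chi(x)\le|x|+1$.

Indicators of open and closed halfspaces are bounded pointwise limits of sigmoid units. We may therefore use them as units when bounding $V_k$ from below.

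For $B<\infty$, let $\mathcal G^\circ$ consist of the $g\in\mathcal G_H$ with $|w_0|\le HB+2$. Any other $g\in\mathcal G_H$ is everywhere above $2$ or everywhere below $-2$, so it has $F\le\log2+\ell(-2)<0$.

### 5.1 Auxiliary Lemmas

The first lemma uses the upper-bracket argument of Wong and Shen [14]. Let $\mathcal F$ be the class of functions $x\mapsto(-1)\vee(u^Tx\wedge1)$.

**Lemma 5.1.** *Let $B<\infty$ and $Hp\le n$. Let $\mathbb P'$ be the empirical distribution of $n'\in[n/2,n]$ independent draws from $N_0$. For $s\ge1$, put $\delta=C(Hp\log(Bn)+s)/n$. With probability at least $1-3e^{-s}$, for all $g\in\mathcal G^\circ$, $f\in\mathcal F$ and halfspaces $A$,*
$$\mathbb P'\ell(g)\le N_0T(g)+\delta, \tag{6}$$
$$|(\mathbb P'-N_0)(T(g)f)|\le N_0T(g)^2+\delta, \tag{7}$$
$$|(\mathbb P'-N_0)(A)|\le C\sqrt{(p+s)/n}. \tag{8}$$

*Proof.* The bound (8) is the standard one for a VC class [12].

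For the others we construct brackets. Fix a nondecreasing $\varsigma:\mathbb R\to[0,1]$ and $\iota\in(0,1)$, and consider the functions $\varsigma(av^Tx+b)$ with $a\ge0$ and $\|v\|=1$. Let $R=\sqrt{p/\iota}$, so that $N_0(\|x\|>R)\le\iota$. Replace $v$ by a point of an $(\iota/R)$-net of the sphere, and record $\lfloor\varsigma(az+b)/\iota\rfloor$ at all $z\in\iota\mathbb Z\cap[-R-2,R+2]$.

The record is determined by the position of $(a,b)$ relative to $O(R/\iota^2)$ lines, so there are $O(R^2/\iota^4)$ records. A net point and a record determine a bracket whose $L^1(N_0)$ width is at most
$$3\iota+\mathbb E\big[\varsigma(a(Z+2\iota)+b)-\varsigma(a(Z-2\iota)+b)\big]\le C\iota,\qquad Z\sim N(0,1).$$
Hence $(Cp/\iota)^{Cp}$ brackets cover the class.

Take $\iota=1/(HBn)$, and round the output weights to multiples of $\iota$. This covers $\mathcal G^\circ$ by $\exp(CHp\log(Bn))$ brackets of width $C/n$. The same follows for the products $T(g)f$, with brackets valued in $[-1,1]$.

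An upper bracket $g^+$ of $g$ satisfies
$$\mathbb E\exp\big(n'\mathbb P'\ell(g^+)\big)=\big(1+N_0T(g^+)\big)^{n'}\le\exp\big(n'N_0T(g^+)\big).$$
Markov's inequality and a union bound give (6).

For an upper bracket $\varphi$ of $T(g)f$, Bernstein's inequality gives $(\mathbb P'-N_0)\varphi\le N_0\varphi^2+Cx/n$ with probability at least $1-e^{-x}$. Also $N_0\varphi^2\le N_0T(g)^2+C/n$. A union bound and the symmetry of $\mathcal F$ give (7). ∎

The next two lemmas concern networks on $\mathbb R$ with at most $k$ units. Since $\sigma(-x)=1-\sigma(x)$, each unit can be written as $w\sigma(u(x-c))$, with *slope* $u>0$ and *center* $c$. We say that it is *attached to $a$ at scale $h$* if $u\ge1/h$ and $|c-a|\le2h$.

The first lemma says that a narrow spike needs two attached units, even when large weights cancel.

**Lemma 5.2.** *Let $\zeta\in(0,1/2)$ and $\Lambda=C\min\{\log^8(kB/\zeta),\,C^k\}$. If at most one unit of $g$ is attached to $a$ at scale $h$, then*
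$$|g(a)|\le\Lambda\Big(\frac1h\int_{a-h}^{a+h}|g|+\zeta\Big).$$

*Proof.* Rescale so that $a=0$ and $h=1$, and write $\|g\|_1=\int_{-1}^1|g|$. Suppose first that no unit is attached. We claim that
$$|g(x)|+|g'(x)|\le\Lambda_0\|g\|_1+\zeta\quad\text{for }|x|\le\tfrac14,\qquad \Lambda_0=C\min\{\log^4(kB/\zeta),C^k\}. \tag{9}$$

We start with the logarithmic bound. On the complex unit disc, the argument of each sigmoid has imaginary part of modulus below $1$, or real part of modulus above $1$. So $g-w_0$ is analytic there and bounded by $2kB$. The Taylor polynomial $q$ of $g$ of degree $D$ thus satisfies $|g-q|+|g'-q'|\le CkBD2^{-D}$ on $[-\frac12,\frac12]$. On that interval, Markov's polynomial inequality gives $\sup|q'|\le2D^2\sup|q|$, and hence $\sup|q|\le8D^2\int|q|$. Taking $D=\lceil C\log(kB/\zeta)\rceil$ gives the bound.

For the bound $C^k$ we use a theorem of Borwein and Erdélyi [3]. If $E(x)=\alpha_0+\sum_{i=1}^N\alpha_ie^{\lambda_ix}$ has real coefficients and exponents, then
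$$|E'(x)|\le\frac{2N}{b}\max_{|y-x|\le b}|E(y)|\qquad\text{for all }b>0. \tag{10}$$
Let $x_0$ maximize $(1-|x|)|E(x)|$ on $[-1,1]$, and put $b=1-|x_0|$. Then $|E|\le2|E(x_0)|$ within $b/2$ of $x_0$. By (10), $|E|\ge|E(x_0)|/2$ within $b/(32N)$ of $x_0$. It follows that $(1-|x|)|E(x)|\le32N\|E\|_1$ on $[-1,1]$. Applying (10) again gives $|E|+|E'|\le CN^2\|E\|_1$ on $[-\frac14,\frac14]$.

Up to an additive constant, the $l$th unit equals $\pm w_l/D_l$, where $D_l=1+e^{\mp u_l(x-c_l)}$. Choose the sign that makes the exponent nonpositive at $0$. Since the unit is not attached, $1\le D_l\le4$ and $|D_l'|\le3$ on $[-1,1]$. Then $E=g\prod_lD_l$ has the above form with $N\le2^k$. Moreover $|g|\le|E|\le4^k|g|$ and $|g'|\le|E'|+3k|E|$. This proves (9).

Now let $g=g_1+w\sigma(u(x-c))$, where no unit of $g_1$ is attached, and put $h'=1/(80\Lambda_0)$. If the last unit is not attached at scale $h'$, then no unit is, and (9) at that scale gives $|g(0)|\le80\Lambda_0^2\|g\|_1+\zeta$.

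Otherwise $\sigma(u(x-c))-\sigma(u(-x-c))\ge3/4$ for $x\in[4h',5h']$. Applying (9) to $g_1$ gives
$$\tfrac34|w|\le|g(x)|+|g(-x)|+10h'\big(\Lambda_0(\|g\|_1+2|w|)+\zeta\big).$$
Averaging over these $x$ yields $|w|\le C\Lambda_0\|g\|_1+\zeta$. One more use of (9) gives $|g(0)|\le|w|+|g_1(0)|\le C\Lambda_0^2(\|g\|_1+\zeta)$. ∎

The second lemma says that steep units have almost no effect away from their centers.

**Lemma 5.3.** *Let $I$ be a closed interval or half-line. Suppose that all units of $g$, except possibly one unit $M$, have slope at least $1/h$ and center at distance at least $d/2$ from $I$. Put $M=0$ if there is no exception. Each of the following holds for some $g^\circ$ that is either a constant or a constant plus $M$.*

*(a) $\sup_I|g-g^\circ|\le kBe^{-d/(2h)}$.*

*(b) If $K\ge2k+5$ and $d\ge16\cdot4^kK^2h$, then $\sup_I|g-g^\circ|\le80\cdot4^ke^{-K}A$. Here $A$ is the maximum of $|g|$ within distance $d/4$ of the finite endpoints of $I$.*

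*Proof.* Part (a) follows from $\sigma(-x)\le e^{-x}$. For (b), put $\varrho=2\cdot4^ke^{-K}\le1/40$ and $b=2^kKh$.

Let $f$ be a sum of at most $k$ units with slopes at least $1/h$ and centers at least $y$. The function $E=f\prod_l(1+e^{u_l(x-c_l)})$ is a combination of fewer than $2^k$ exponentials $e^{\lambda_ix}$, all with $\lambda_i\ge1/h$. It satisfies $|f|\le|E|\le2^k|f|$ on $(-\infty,y]$. It is annihilated by $\prod_i(1-e^{-\lambda_iKh}\mathsf S)$, where $\mathsf SE(x)=E(x+Kh)$. Expanding this product and using $(1+e^{-K})^{2^k}-1\le2^{k+1}e^{-K}$, we obtain
$$\sup_{x\le y-b}|f|\le\varrho\sup_{x\le y}|f|. \tag{11}$$

Next consider an interval $[x_-,x_+]$ at distance at least $2b$ from the centers of the units other than $M$, with $|g|\le A$ within $2b$ of its endpoints. Assume that $M$ is zero, has slope at most $1/b$, or has its center in $[x_-,x_+]$. Write $g=\text{const}+g_-+g_++M$. Here $g_+$ collects the other units centered on the right and vanishes at $-\infty$, while $g_-$ collects those on the left and is normalized to vanish at $+\infty$. Put
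$$\Sigma_+=\sup_{x\le x_++2b}|g_+|,\qquad\Sigma_-=\sup_{x\ge x_--2b}|g_-|,\qquad\Sigma=\Sigma_++\Sigma_-.$$
On an infinite side, the corresponding term is zero.

By (11), $|g_-|+|g_+|\le\varrho\Sigma$ on $[x_--b,x_++b]$. So the increment of $M$ over $[x_+,x_++b]$ has modulus at most $2A+2\varrho\Sigma$. By the assumption on $M$, its increment over $[x_++b,x_++2b]$ is at most $e$ times as large. Comparing $g(x)$ with $g(x_+)$ for $x\in[x_+,x_++2b]$ now gives $\Sigma_+\le10A+10\varrho\Sigma$. The same bound holds for $\Sigma_-$. Hence $\Sigma\le40A$, and $|g_-+g_+|\le40\varrho A$ on $[x_-,x_+]$.

Finally, let $b'=2^kKb$, so that $2b+2b'\le d/4$, and let $I^+$ be the $2b'$-neighborhood of $I$. If $M$ is zero, has slope at most $1/b$, or has its center in $I^+$, apply the preceding argument to $I^+$. Otherwise all units have slope at least $1/b$ and center at distance at least $2b'$ from $I$. In that case apply it to $I$, with $(b,b')$ in place of $(h,b)$ and with no exceptional unit. ∎

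### 5.2 Proofs of the Main Theorems

#### Proof of Theorem 3.1

We may take $\theta=0$ and assume that $\xi$ is small. Write $F(g,\eta)$ and $V_k(\eta)$ for the quantities at $\mathbb P_n$. Put $s=p+n\epsilon^2+2$ and $\beta=\epsilon+\sqrt{p/n}\le C\sqrt\Delta$.

By Bernstein's inequality, with probability at least $1-e^{-s}$ the fraction $\widehat\epsilon$ of observations drawn from $Q$ is at most $\epsilon+\sqrt{2\epsilon s/n}+s/n$. Apply Lemma 5.1 conditionally to the remaining observations. We work on the resulting event, whose probability is at least $1-4e^{-s}\ge1-e^{-(p+n\epsilon^2)}$. On it, $\widehat\epsilon+\delta\le C\Delta$, and
$$|(\mathbb P_n-N_0)(A)|\le C\beta\quad\text{for all halfspaces }A. \tag{12}$$

**Step 1: the total profit.** For $g\in\mathcal G^\circ$, (6) and $\ell\le\log2$ give
$$F(g,0)\le\widehat\epsilon\log2+\delta-\widehat\epsilon N_0T(g)-N_0\chi(g)\le\widehat\epsilon\log2+\delta+2\widehat\epsilon^{\,2}-\tfrac12N_0\chi(g).$$
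Hence $V_H(0)\le C\Delta$, and more precisely
$$V_H(0)\le(1+\xi)\epsilon\log2+C_\xi\Big(\epsilon^2+\frac{Hp\log(Bn)}n\Big). \tag{13}$$
Moreover, every $g\in\mathcal G_H$ with $F(g,0)\ge0$ satisfies
$$N_0T(g)^2\le4N_0\chi(g)\le C\Delta. \tag{14}$$

**Step 2: proof of (3).** For $\eta\ne0$, put $\rho=\|\eta\|$ and $z=\eta^Tx/\rho$. Let $a=(N_\eta-\mathbb P_n)(z>0)$. By (12), $a\ge\Phi(\rho)-\frac12-C\beta$. The function $g=a(1-2\,\mathbb I\{z>0\})$ gives
$$V_k(\eta)\ge a^2-2\Psi(a)\ge\tfrac34a^2.$$
So $V_k(\eta)\le V_k(0)$ implies $\rho^2\le C\Delta$. Since $V_k$ is lower semicontinuous, minimizers exist, and (3) follows.

Put $L=\log(HB/\Delta)$. If $\Delta L$ exceeds a given positive constant depending on $\xi$, then (3) already implies (4). From now on we assume that $\Delta L$ is sufficiently small in terms of $\xi$.

**Step 3: adding a truncated linear function.** Fix $k\le H$, let $\eta=\widehat\theta_k$, which we may assume nonzero, and define $\rho,z$ as above. Put $d_k=V_k(0)-V_{k-1}(0)\ge0$. Choose $g\in\mathcal G_{k-1}$ with
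$$F(g,0)\ge(V_{k-1}(0)-\Delta^2)\vee0,$$
and let $\alpha=N_0[T(g)z]$. We first move the generator from $0$ to $\eta$, and then add a function to $g$. Each operation produces a term $\rho\alpha$ that is too large to neglect, but the two terms cancel.

The ratio $dN_\eta/dN_0=e^{\rho z-\rho^2/2}$ is within $\rho^2$ of $1+\rho z$ in $L^2(N_0)$. By (14),
$$(N_\eta-N_0)T(g)=\rho\alpha+O(\rho^2\sqrt\Delta).$$
On $\{z\le4\sqrt L\}$, the ratio is at most $1+C\rho\sqrt L$. The complement has $N_\eta$-probability at most $e^{-4L}$, and $0\le\chi(g)\le2HB+3$. Therefore $(N_\eta-N_0)\chi(g)\le C\rho\sqrt L\Delta+C\Delta^2$. Since $-\ell(-g)=T(g)+\chi(g)$,
$$F(g,\eta)\ge F(g,0)-\rho\alpha-C\big(\rho^2\sqrt\Delta+\rho\sqrt L\Delta+\Delta^2\big). \tag{15}$$

Let $K=4\sqrt{\log(1/\Delta)}$ and $\psi_0=-\rho\,((-K)\vee(z\wedge K))$. Under both $N_0$ and $N_\eta$, the event $\{|z|>K\}$ has probability $O(\Delta^2)$, and $\psi_0+\rho z$ has $L^2$ norm $O(\rho\Delta)$. A Taylor expansion of $\Psi$ gives
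$$F(g+\psi_0,\eta)-F(g,\eta)\ge\tfrac12(\mathbb P_n-N_\eta)\psi_0-\tfrac12(\mathbb P_n+N_\eta)[T(g)\psi_0]-\tfrac18(\mathbb P_n+N_\eta)\psi_0^2.$$
By (12),
$$(\mathbb P_n-N_\eta)\psi_0=\rho^2+O(\rho K\beta+\rho\Delta),\qquad(\mathbb P_n+N_\eta)\psi_0^2\le\rho^2(2+CK^2\sqrt\Delta).$$
For the middle term, $N_0[T(g)\psi_0]=-\rho\alpha+O(\rho\Delta)$. Replacing $N_0$ by $\mathbb P_n$ changes this by $O(\rho K\Delta)$, by (7), (14) and $\widehat\epsilon\le C\Delta$. Replacing $N_0$ by $N_\eta$ changes it by $O(\rho^2K\sqrt\Delta)$, by (14) and Cauchy–Schwarz. Adding (15), we obtain
$$F(g+\psi_0,\eta)\ge F(g,0)+\frac{\rho^2}4-C\big(\rho^2K^2\sqrt\Delta+\rho\sqrt L(\beta+\Delta)+\Delta^2\big). \tag{16}$$

**Step 4: replacing $\psi_0$ by one unit.** Let $\psi=-\xi\tanh(\rho z/\xi)$, so that $g+\psi\in\mathcal G_k$. With $e_0=(\rho K)^3/\xi^2$,
$$-e_0-\xi\,\mathbb I\{z>K\}\le\psi-\psi_0\le e_0+\xi\,\mathbb I\{z<-K\}.$$
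The only substantial loss comes from observations with $z>K$. Since $|\psi_0|\le1$ and $|(\log\ell')'|\le1$,
$$\ell(g+\psi_0)-\ell(g+\psi_0-\xi)\le\xi\ell'(g-2)\le e^3\xi\,\big(\ell(g+1)-\ell(g)\big).$$
The $k$th unit could also have been spent on these observations. That is, $F(g+\mathbb I\{z>K\},0)\le V_k(0)$, which implies
$$\mathbb P_n\big[(\ell(g+1)-\ell(g))\,\mathbb I\{z>K\}\big]\le d_k+C\Delta^2.$$
Consequently,
$$F(g+\psi,\eta)\ge F(g+\psi_0,\eta)-2e_0-e^3\xi d_k-C\Delta^2. \tag{17}$$

**Step 5: summation.** By the definition of $\eta$, we have $V_k(0)\ge V_k(\eta)\ge F(g+\psi,\eta)$. Our assumption on $\Delta$ ensures $2e_0+C\rho^2K^2\sqrt\Delta\le\xi\rho^2$. Also $C\rho\sqrt L(\beta+\Delta)\le\xi\rho^2+C_\xi L(\beta+\Delta)^2$. Thus (16) and (17) give the rigorous form of (2),
$$\Big(\frac14-2\xi\Big)\|\widehat\theta_k\|^2\le(1+e^3\xi)\,d_k+C_\xi L\Big(\frac pn+\Delta^2\Big).$$
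Since $V_0(0)=0$, we have $\sum_{k\le H}d_k=V_H(0)$. Sum over $k$, use (13) and $L\le C\log(Bn)$, and rescale $\xi$. This proves (4).

For the population version, take $\mathbb P'=N_0$, $\delta=0$ and $\widehat\epsilon=\beta=\Delta=\epsilon$. Then (6) holds for every $g$ because $\ell\le T$, so Steps 1 and 2 do not need $B<\infty$. ∎

#### Proof of Theorem 3.2

Take $\theta=0$ and $\xi<1/2$, and let $p=1$ until the last step. The symbols $o(\cdot)$, $O(\cdot)$ and $\asymp$ refer to $\epsilon\to0$ with $\xi$ fixed, uniformly in everything else.

**Step 1: the contamination.** Let $\gamma\in(0,1/4]$ and an integer $m_0\ge1$ depend only on $\xi$. They are chosen in Step 4. Put
$$m=\Big\lceil\frac H{2(1-\xi)}\Big\rceil+m_0,\qquad\nu=\frac\epsilon{m+1/2},\qquad\frac{r^2}4=(1-\xi)\frac\nu2\log2,\qquad\omega=\epsilon H.$$
Under (i) or (ii) we have $\log(1/\epsilon)\le\omega^{-1/100}$, so $\omega\to0$. Define $t\ge1$ by $t\bar\Phi(t)=\gamma(m+1)\nu/r$. The right side is of order $\sqrt\omega$, so $t\to\infty$ and $t=O(\sqrt{\log(1/\omega)})$. Put
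$$\mu=\frac{\bar\Phi(t)}{m+1},\qquad\lambda=\frac\nu\mu,\qquad U=\frac{\nu^2}{4\mu}.$$
These definitions give
$$rt=\gamma\lambda,\qquad m\lambda\asymp t\sqrt\omega=o(1),\qquad\epsilon=o(r),\qquad\epsilon=o(\mu),\qquad\epsilon^2=o(mU). \tag{18}$$

Let $t=a_1<\dots<a_{m+1}$ satisfy $\bar\Phi(a_i)=(m+2-i)\mu$. Then $a_{m+1}\le\sqrt{2\log(1/\epsilon)}$. With $a_*=3\sqrt{\log(1/\epsilon)}$, define
$$P=(1-\epsilon)N_0+\nu\sum_{i=1}^m\delta_{a_i}+\frac\nu2\delta_{a_*}.$$
Write $F(g,\eta)$ and $V_k(\eta)$ for the quantities at $P$. Fix $k\le H$ and put $j=\lfloor k/2\rfloor$, so that $m-j\ge\xi m$. We will show that $V_k(\eta)>V_k(r)$ for all $\eta\le r':=(1-\xi)r$.

Consecutive points $a_i$ are at least $s_0=\mu/\phi(t)\le1/t$ apart. Put
$$h=\omega^{1/10}s_0,\qquad d=\omega^{1/20}s_0,\qquad\zeta=\epsilon^3.$$
The constant of Lemma 5.2 satisfies $\Lambda\le\omega^{-1/10}$ under (i), and also under (ii) if $c_0$ is small.

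For $a,b>0$, let
$$J(a,b)=\max_x\,[a\ell(x)+b\ell(-x)]=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}.$$
Its power series in $(a-b)/(a+b)$ shows that
$$\frac{(a-b)^2}{2(a+b)}\le J(a,b)\le\frac{(a-b)^2}{2(a+b)}\Big(1+\Big(\frac{a-b}{a+b}\Big)^2\Big). \tag{19}$$
Let $f_0=(1-\epsilon)\phi$ and $f_r=\phi(\cdot-r)$. We have $|f_r-f_0|/(f_r+f_0)\le\frac12|\log(f_r/f_0)|=\frac r2|x+o(1)|$. Therefore
$$\int J(f_0,f_r)\le(1+o(1))\frac{r^2}4,\qquad\int_{t-d}^\infty J(f_0,f_r)\le Cr^2t^2\bar\Phi(t)\le C\gamma^2mU. \tag{20}$$

**Step 2: a good discriminator spends its units on the atoms.** We bound $F(g,r)$ from above for $g\in\mathcal G_k$, and we may assume $F(g,r)\ge0$. Let $S$ be the set of $i\le m$ such that at least two units are attached to $a_i$ at scale $h$. No unit is attached to two of these points, so $|S|\le j$.

For $i\le m$ outside $S$, let $G$ be the average of $|g|$ on $W_i=[a_i-h,a_i+h]$, and put $\mu_i=2h\phi(a_i)$. The bounds $\phi(a_i)\ge t\bar\Phi(a_i)$ and $\phi(t)\le2t\bar\Phi(t)$ give
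$$\omega^{1/10}\mu\,\frac{m+2-i}{m+1}\le\mu_i\le2\omega^{1/10}\mu.$$
On $W_i$ we have $f_0+f_r\ge\phi(a_i)$ and $|f_0-f_r|\le Cra_i\phi(a_i)$. Also $ra_i\mu_i\le\nu$. Lemma 5.2 gives $g(a_i)\le\Lambda(2G+\zeta)$. Using $\ell(x)=x/2-\Psi(x)$ and Jensen's inequality, the contribution of $W_i$ to $F(g,r)$, including its atom, is at most
$$C\Lambda\nu G-\mu_i\Psi(G)+\Lambda\nu\zeta\le C\Lambda^2\nu^2/\mu_i+\Lambda\nu\zeta. \tag{21}$$
The last step uses $\Psi(G)\ge c(G\wedge G^2)$ and $\Lambda\nu/\mu_i=o(1)$. Summed over $i\le m+1$, the right side of (21) is
$$O\big(\nu\Lambda^2\omega^{-1/10}\,m\lambda\log(m+1)\big)+o(\nu)=o(\nu).$$
Outside these windows, bound the absolutely continuous part by (20). This yields
$$F(g,r)\le|S|\nu\log2+\frac\nu2\ell(g(a_*))+(1-\xi)\frac\nu2\log2+o(\nu). \tag{22}$$
In particular, $|S|<j$ implies $F(g,r)<\frac{k\nu}2\log2$.

Suppose now that $|S|=j$. Choose two attached units for each $i\in S$. One unit $M$ remains if $k$ is odd, and we put $M=0$ if $k$ is even. Consider the intervals
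$$I_0=(-\infty,t-d],\qquad I_i=[a_i,a_{i+1}-d]\ \ (1\le i\le m,\ i\notin S),\qquad R=[a_{m+1},\infty).$$
On each of them, $g$ is within $\zeta$ of a function $g^\circ$ that is a constant or a constant plus $M$. Under (i) this follows from Lemma 5.3(a), because $d/h\ge\log^5(B/\epsilon)$.

Under (ii) we use Lemma 5.3(b) with $K=9\log(1/\epsilon)$. Its conditions hold if $c_0$ is small, and it suffices to check $A\le\epsilon^{-5}$. Since $\ell(x)\le\log2-\max(-x,0)$, the assumption $F(g,r)\ge0$ gives $\int|g|\,(f_0\wedge f_r)\le2\log2$. On $[0,a_{m+1}+1]$ we have $f_0\wedge f_r\ge\epsilon^2$, and also $h\ge\epsilon^2$. Only $M$ can be attached to a point within $d/4$ of an endpoint. Lemma 5.2 at those points therefore gives $A\le\epsilon^{-5}$.

If $k$ is odd and $M$ is nonincreasing, then $g(a_*)$ is at most $2\zeta$ plus the average of $|g|$ on $W_{m+1}=[a_{m+1},a_{m+1}+2h]$. So (21) applies to this window together with the atom $a_*$. Then (22) holds without the term $\frac\nu2\ell(g(a_*))$, and again $F(g,r)<\frac{k\nu}2\log2$.

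**Step 3: the value at $r$ to second order.** In the remaining case, $|S|=j$ and each $g^\circ$ is nondecreasing. Replacing $g$ by $g^\circ$ on the intervals changes $F$ by at most $2\zeta$.

Let $I$ be $I_0$ or one of the $I_i$. The ratio $f_0/f_r$ is decreasing, and the only possible atom in $I$ is at its left endpoint. Hence $P(\cdot\mid I)$ is stochastically smaller than $N_r(\cdot\mid I)$, and
$$\int_I\ell(g^\circ)\,dP+\int_I\ell(-g^\circ)\,dN_r\le\int\big[P(I)\ell(g^\circ)+N_r(I)\ell(-g^\circ)\big]\,dN_r(\cdot\mid I)\le J(P(I),N_r(I)).$$
For $I_0$, this is $O((\epsilon+r\phi(t))^2)=O(\epsilon^2)$.

For $I_i$, both $P(I_i)$ and $N_r(I_i)$ equal $(1+o(1))\mu$. Their difference is $\nu-y_i$, where
$$y_i=\int_{I_i}(f_r-f_0)\ge(1-o(1))rt\mu=(1-o(1))\gamma\nu.$$
By Cauchy–Schwarz, (19) and (20), $\sum_iy_i^2/\mu\le C\gamma^2mU$. So these $m-j$ intervals contribute at most
$$(1+o(1))\sum_i\frac{(\nu-y_i)^2}{4\mu}\le U\big[(m-j)(1-2\gamma)+C\gamma^2m+o(m)\big].$$

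The atoms indexed by $S$ contribute at most $j\nu\log2$. If $k$ is odd, the atom $a_*$ contributes at most $\frac\nu2\log2$. If $k$ is even, $g^\circ$ is constant on $R$. Then $R$ contributes at most $J(P(R),N_r(R))\le CU(1+\gamma^2m)$, by the same use of Cauchy–Schwarz. Everything not yet counted is absolutely continuous and lies in $[t-d,\infty)$, where (20) applies.

Combining the cases and using (18), we find a universal $C_1\ge1$ such that
$$V_k(r)\le\frac{k\nu}2\log2+U\big[(m-j)(1-2\gamma)+C_1\gamma^2m+C_1+o(m)\big]. \tag{23}$$

**Step 4: the value is larger to the left of $r'$.** We construct $g^*$, a network of width $k$ or a bounded pointwise limit of such networks, that agrees almost everywhere with a nondecreasing function and satisfies
$$F(g^*,r')>V_k(r). \tag{24}$$
This suffices, because $F(g^*,\eta)$ is then nonincreasing in $\eta$. Put $B_0=2\log(1/\epsilon)\le B$, so that $\ell(B_0)\ge\log2-\epsilon^2$.

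First let $k\ge2$. Put $E=(a_j,\infty)$, and let $P'$ be $P$ without its atom at $a_*$. We have $N_0(E)=(m-j+2)\mu\ge\xi\bar\Phi(t)$, so $a_j=t+O(1/t)$. By (18), both $P'(E)$ and $N_{r'}(E)$ equal $(1+o(1))N_0(E)$, and
$$P'(E)-N_{r'}(E)=\nu\big[(m-j)-(1-\xi+o(1))\gamma(m-j+2)\big]>0.$$
Set $v=\log(P'(E)/N_{r'}(E))\in(0,1)$ and
$$g^*=B_0\sum_{i=1}^j\mathbb I\{x=a_i\}+v\,\mathbb I\{x>a_j\}+(k-2j)B_0\,\mathbb I\{x\ge a_*\}.$$
Since $\mathbb I\{x=a\}=\mathbb I\{x\ge a\}-\mathbb I\{x>a\}$, this is a combination of $k$ half-line indicators with weights of modulus at most $B_0$. Its last term costs at most $B_0N_{r'}([a_*,\infty))=o(\epsilon^2)$. By (18) and (19),
$$\begin{aligned}F(g^*,r')&\ge\frac{k\nu}2\log2+J(P'(E),N_{r'}(E))-o(\epsilon^2)\\&\ge\frac{k\nu}2\log2+U\big[(m-j)(1-2(1-\xi)\gamma)-2-o(m)\big].\end{aligned}$$
Subtracting (23) and using $m-j\ge\xi m$ gives
$$F(g^*,r')-V_k(r)\ge U\big[(2\xi^2\gamma-C_1\gamma^2-o(1))m-C_1-2\big].$$
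This is positive if we choose $\gamma=\xi^2/C_1$ and $m_0\ge2(C_1+2)/(\xi^2\gamma)$.

Now let $k=1$. The function $B_0\mathbb I\{x\ge a_*\}$ shows that $V_1(r)\ge(1-o(1))\frac\nu2\log2$. Take any $g\in\mathcal G_1$ with $F(g,r)\ge(1-\xi/2)\frac\nu2\log2$. By Step 2, $g$ is nondecreasing, and (22) gives $g(a_*)\ge c\xi$. Moreover,
$$0\le F(g,r)\le(P-N_r)T(g)-N_r\chi(g)=o(1)-N_r\chi(g),$$
which forces $g(0)\le o(1)$. So the nondecreasing function $-\ell(-g)$ rises by at least $c\xi$ on $[0,a_*]$. Integration by parts gives
$$F(g,r')-F(g,r)\ge c\xi\min_{0\le x\le a_*}\big[\Phi(x-r')-\Phi(x-r)\big]>0.$$
The right side does not depend on $g$. Any $g$ sufficiently close to optimal at $r$ therefore satisfies (24).

**Step 5: conclusion.** For general $p$, replace $P$ by $P\otimes N(0,I_{p-1})$, which has the form (1). Fixing the last $p-1$ coordinates turns a member of $\mathcal G_k$ into a univariate network with the same output weights. Hence the value at $re_1$ is at most the univariate $V_k(r)$. By (24), the function $g^*(x_1)$ earns strictly more than this at every $\eta$ with $\eta_1\le r'$. So every minimizer has first coordinate above $r'$, and
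$$r'^2=(1-\xi)^3\frac{(4\log2)\epsilon}{2m+1}\ge(1-\xi)^4\frac{(4\log2)\epsilon}{H+2m_0+3}.$$
Rescaling $\xi$ gives (5).

For the statement about even widths, delete the atom $a_*$, and take $\nu=\epsilon/m$ and $r^2/4=(1-\xi)\nu\log2$. Then (22) becomes $F(g,r)\le(|S|+1-\xi+o(1))\nu\log2$, which still disposes of the case $|S|<j$. The rest of the argument for even $k$ is unchanged, and now $r'^2=(1-\xi)^3(8\log2)\epsilon/(2m)$.

Finally, let $B<\infty$. The class $\{\ell(g):g\in\mathcal G^\circ\}$ is a bounded Lipschitz transform of finitely many bounded VC-subgraph classes, so it is Glivenko–Cantelli [12]. Almost surely, $V_k(\mathbb P_n,re_1)\to V_k(P,re_1)$ and $\mathbb P_n\ell(g^*)\to P\ell(g^*)$ for each $k\le H$. The strict inequality (24) therefore persists for all large $n$. ∎
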